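# Kernels for Which the Span-Rule Is Exact

Claude

*Autonomous unpublished manuscript*

The span-rule predicts the leave-one-out error of a support vector machine (SVM) from a single training run, under the assumption that the support vectors do not change. We determine the kernels for which, in the separable case, this assumption holds on every training set: the squared distance in feature space must be an effective resistance. On suitably connected input spaces the same condition is necessary even for the rule to be unbiased. We then ask how close any kernel can come to exactness. In three or more dimensions, the worst underestimate of a leave-one-out margin loss on $\ell$ examples grows faster than $\sqrt\ell$ for every universal kernel, and this rate is sharp.

## 1 Introduction

Vapnik and Chapelle (2000) showed that removing a support vector $x_p$ lowers its margin by exactly $\alpha_pS_p^2$, where $\alpha_p$ is its multiplier and $S_p$ its span, provided that the other support vectors stay the same. They noted that this assumption usually fails, although the resulting *span-rule* predicted test errors well in their experiments. The formula and its variants are used for model selection (Opper and Winther, 2000; Chapelle et al., 2002; Sarafis et al., 2018) and reappear in approximate leave-one-out methods (Wang et al., 2018). These works either keep the assumption or treat the formula as an approximation.

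The user of an SVM chooses the kernel, so it is natural to ask whether this choice can make the assumption true. *For which kernels is the span-rule exact on all data, and when there are none, how small can a kernel make its worst error?*

Theorem 1 identifies the exact kernels as those of electrical networks. Theorem 2 shows that no further kernels appear if one only asks for the right number of errors, or for the right number on average. Theorems 3 and 4 determine the best achievable worst-case underestimate in every dimension $d\ge3$.

Several earlier results are close to ours. Hsu et al. (2020) characterize when all points of a *given* sample are support vectors; see also Kaushik et al. (2023). The relations between networks, simplices and maximum principles are classical (Kigami, 2001; Fiedler, 2011; Dellacherie et al., 2014), and the sufficiency half of Theorem 1 follows quickly from them. Our main contributions are the converses and the rates. Song et al. (2013) study a related maximum principle for kernel interpolation, and Lin et al. (2019) disprove it for two particular multivariate kernels. Our lower bounds are quantitative and hold for every universal kernel, with no smoothness or translation invariance.

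## 2 SVM and the span-rule

Let $X$ be a compact metric space, possibly finite, and let $K(x,x')=\phi(x)\cdot\phi(x')$ be a continuous kernel. We assume throughout that $K$ is *universal* (Steinwart, 2001), in the sense that the functions $w\cdot\phi+b$ are dense in $C(X)$. The features of distinct points are then affinely independent.

A training set $T=((x_1,y_1),\dots,(x_\ell,y_\ell))$ may repeat an example, but may not give one point two labels. Its SVM $f_T=w\cdot\phi+b$ minimizes $\|w\|$ subject to $y_if_T(x_i)\ge1$. If all labels equal $y$, we put $f_T\equiv y$. The multipliers $\alpha_i\ge0$ and the margin $\rho$ satisfy

$$w=\sum_i\alpha_iy_i\phi(x_i),\qquad \sum_i\alpha_iy_i=0,\qquad \sum_i\alpha_i=\|w\|^2=\frac1{\rho^2}. \tag{1}$$

Hence, for any function $g=w'\cdot\phi+b'$,

$$w\cdot w'=\sum_i\alpha_iy_i\,g(x_i). \tag{2}$$

We write $T+(x,y)$ for $T$ with one more example.

Following Vapnik and Chapelle's definition for the separable case, we call $x_i$ a *support vector* if $y_if_T(x_i)=1$, even when $\alpha_i=0$. For $\ell\ge2$, the span $S_p$ of a support vector is the distance from $\phi(x_p)$ to

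$$\Lambda_p=\Big\{\sum_i\lambda_i\phi(x_i):\ \sum_i\lambda_i=1,\quad \alpha_i+y_iy_p\alpha_p\lambda_i\ge0\Big\},$$

where $i$ runs over the other support vectors.

Let $f^p$ be the SVM trained without example $p$. The margin lost by a support vector is

$$v_p=1-y_pf^p(x_p).$$

A leave-one-out error occurs at $p$ when $v_p\ge1$, and $\mathcal L$ denotes the number of these errors. The span-rule replaces $v_p$ by $\alpha_pS_p^2$ and reports

$$t_\ell=\frac1\ell\,\mathrm{Card}\{p:\ \alpha_pS_p^2\ge1\}.$$

By the lemma of Luntz and Brailovsky (1969), $E(\mathcal L/\ell)=Ep_{error}^{\ell-1}$. This is the expected test error after training on $\ell-1$ examples, with a zero score counted as an error.

**Remark.** The multiplier of a repeated example can be split arbitrarily among its copies. A repeated support vector has $v_p=S_p=0$. Repeating the other examples changes neither $v_p$, $\alpha_p$ nor $\Lambda_p$.

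## 3 Resistance kernels

Put $R(x,x')=\|\phi(x)-\phi(x')\|^2$. We call $K$ a *resistance kernel* if every finite $V\subset X$ is the vertex set of a connected electrical network whose effective resistances are given by $R$. In other words, $R$ is a resistance metric in the sense of Kigami (2001).

Every kernel defines a network if negative conductances are allowed. For $u\in\mathbb R^V$, let $Q_V(u)$ be the least $\|w\|^2$ among functions $w\cdot\phi+b$ equal to $u$ on $V$. We call the minimizer the *interpolant* of $u$. The quadratic form $Q_V$ vanishes exactly on constants, so it has a unique expression

$$Q_V(u)=\sum_{\{x,x'\}\subset V}c_{xx'}\,(u(x)-u(x'))^2$$

with real coefficients depending on $V$. Put $c_x=\sum_{x'\ne x}c_{xx'}$. We need the following standard facts of simplex geometry.

**Lemma 1**

(i) The interpolant of $u$ has $w=\sum_xa_x\phi(x)$, where $a_x=\sum_{x'\neq x}c_{xx'}(u(x)-u(x'))$.

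(ii) The projection of $\phi(x)$ on the affine hull of the other features of $V$ is $\sum_{x'\neq x}(c_{xx'}/c_x)\phi(x')$. Its squared distance from $\phi(x)$ is $1/c_x$.

(iii) $K$ is a resistance kernel if and only if all $c_{xx'}$ are nonnegative for every finite $V$.

The lemmas are proved in the Appendix.

## 4 Exactness

The next lemma turns a large value of a decision function into a failure of the span formula.

**Lemma 2**
Suppose that $|f_T(q)|=M>1$ at a point $q$ that is not isolated. Then there is a sequence of training sets with at most $|T|+2$ examples, each with a support vector $x_p$, along which

$$v_p\to1+M,\qquad \limsup\alpha_pS_p^2\le2.$$

**Theorem 1**
The following statements are equivalent.

(a) In every training set, removing a support vector does not change which of the other examples are support vectors.

(b) $K$ is a resistance kernel.

(c) $|f_T|\le1$ on $X$ for every training set $T$.

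They imply the next two statements, and are equivalent to each of them when $X$ has no isolated point.

(d) $v_p=\alpha_pS_p^2$ for every support vector of every training set.

(e) $v_p\le\alpha_pS_p^2$ for every support vector of every training set.

**Proof:** Assume (a). If some training set contained a non-support vector, removing a support vector would give a smaller such set. A single example is a support vector, so no such set exists. If $|f_T(q)|>1$, adding $q$ with the label $\operatorname{sign}f_T(q)$ would produce one. This proves (c).

Assume (c). On a finite set $V$, label one point $x$ positive and all others negative. Every constraint is then tight, so the SVM is the interpolant of the labels. By Lemma 1(i), the multiplier of $x'\ne x$ is $2c_{xx'}$. It is nonnegative, which proves (b).

Assume (b). By the remark of Section 2, it suffices to consider distinct points. The interpolant of the labels has the expansion (1) with

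$$\alpha_i=2\sum_{j:\,y_j\ne y_i}c_{ij}\ge0. \tag{3}$$

It satisfies the Kuhn–Tucker conditions, so it is the SVM. Thus every example of every training set is a support vector, which proves (a).

For (d), take $\lambda_i=c_{pi}/c_p\ge0$. The constraints defining $\Lambda_p$ clearly hold when $y_i=y_p$. When $y_i\ne y_p$, equation (3) gives $\alpha_p\lambda_i\le2c_{pi}\le\alpha_i$. So the projection of Lemma 1(ii) belongs to $\Lambda_p$, and $S_p^2=1/c_p$. The weight vector of $f^p$ is parallel to the affine hull of the remaining features. Therefore $f^p(x_p)=\sum_i\lambda_iy_i$, and

$$v_p=\sum_{i\ne p}\frac{c_{pi}}{c_p}(1-y_py_i)=\frac{\alpha_p}{c_p}=\alpha_pS_p^2.$$

Finally, (d) implies (e), and if no point is isolated then Lemma 2 shows that (e) implies (c). ∎

For a resistance kernel, the labels act as voltages. The multiplier $\alpha_p$ is the magnitude of the current at $x_p$, and $S_p^2$ is the resistance between $x_p$ and the other examples wired together. Since $\mathcal L\le\sum_pv_p$, we also obtain the following bound, where $S=\max_pS_p$.

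**Corollary 1**
For a resistance kernel and any distribution with noise-free labels,

$$Ep_{error}^{\ell-1}=Et_\ell\le E\left(\frac{S^2}{\ell\rho^2}\right).$$

For these kernels, the diameter $D$ in the bound $E(SD/\ell\rho^2)$ of Vapnik and Chapelle can thus be replaced by the span.

The span-rule only compares $\alpha_pS_p^2$ with 1, so one might expect it to count correctly for many more kernels. Lemma 2 does not settle this, since it concerns values above the threshold. Call a support vector a *false alarm* if

$$v_p<1<\alpha_pS_p^2.$$

Both inequalities are strict, so the treatment of ties plays no role. We find false alarms through a lower bound on the span.

**Lemma 3**
Suppose that all examples of $T$ are support vectors, with multipliers $\alpha_i'$. Add an example with $y_pf_T(x_p)<1$, and let $g$ be the new SVM. In the enlarged set,

$$\alpha_pS_p^2\ \ge\ v_p+\frac1{\alpha_p}\sum_{i\in T}\alpha_i'\,\big(y_ig(x_i)-1\big).$$

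**Theorem 2**
Suppose that $X$ remains path-connected after the removal of any finite set. Then each of the following is equivalent to $K$ being a resistance kernel.

(f) $t_\ell=\mathcal L/\ell$ for every training set.

(g) $Et_\ell=Ep_{error}^{\ell-1}$ for every $\ell\ge2$ and every distribution with noise-free labels.

(h) No training set contains a false alarm.

The proof is in the Appendix. It repeatedly inserts negative examples on the decision boundary. If there were no false alarms but (c) failed, this process would drive the margin to zero while the two classes stayed inside fixed separable sets.

## 5 Bounds on the error of the span formula

When the formula is not exact, we measure how optimistic it can be by

$$\Delta(\ell)=\sup\,(v_p-\alpha_pS_p^2).$$

The supremum is over all support vectors of all training sets with at most $\ell$ examples. Let $M(\ell)$ be the supremum of $|f_T(x)|$ over the same training sets and all $x\in X$. Both quantities may be infinite. If $X$ has no isolated point, Lemma 2 and the definition of $v_p$ give

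$$M(\ell-2)-1\ \le\ \Delta(\ell)\ \le\ M(\ell-1)+1. \tag{4}$$

We bound $M$ from below by placing the two classes on nearby level sets of a function. For a suitable choice of these level sets the margin is very small, whatever the kernel.

**Lemma 4**
Let $X=[0,1]^d$ with $d\in\{2,3\}$. There are a constant $c>0$, an integrable function $h\ge0$ on $\mathbb R^d$, and numbers $\eta_n>0$ with $n\eta_n^2\to0$, such that for all large $n$ and all $0<\delta\le1/4$,

$$M(2n)\ge\frac{c\,\delta}{\varepsilon(\delta)+\eta_n^2},\qquad \varepsilon(\delta)=\delta^2+\int_{\mathbb R^d}\frac{\min(1,\delta|\xi|)^2}{|\xi|^{d-1}}\,h(\xi)\,d\xi .$$

**Theorem 3**
For every universal kernel on $[0,1]^d$, as $\ell\to\infty$,

$$\frac{\Delta(\ell)}{\log\ell}\to\infty\quad\text{if }d=2,\qquad\qquad \frac{\Delta(\ell)}{\sqrt\ell}\to\infty\quad\text{if }d\ge3.$$

This remains true if the supremum defining $\Delta$ is restricted to support vectors with $\alpha_pS_p^2\le3$.

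**Proof:** By Lemma 2, it suffices to prove these limits for the nondecreasing function $M$.

If $d\ge3$, restrict the kernel to a three-dimensional face, where it is still universal. There $\varepsilon(\delta)\le\delta^2(1+\int h)$. Taking $\delta=\eta_n$ gives $M(2n)\ge c'/\eta_n$, which grows faster than $\sqrt n$.

If $d=2$, use $\int_0^\infty\min(1,\delta r)^2\delta^{-2}d\delta=2r$ to get

$$\int_0^1\frac{\varepsilon(\delta)}{\delta}\,\frac{d\delta}{\delta}\le1+2\int h<\infty.$$

The part of this integral over $[n^{-1/2},n^{-1/4}]$ tends to zero. This interval therefore contains a $\delta$ with $\varepsilon(\delta)/\delta=o(1/\log n)$. For that $\delta$ we also have $\eta_n^2/\delta=o(n^{-1/2})$, and Lemma 4 gives the result. ∎

Combining Theorems 1, 2 and 3 gives the following.

**Corollary 2**
For every universal kernel on $[0,1]^d$ with $d\ge2$, some training set contains a false alarm, and the span-rule is biased for some distribution and sample size.

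The rate $\sqrt\ell$ cannot be increased.

**Theorem 4**
For every $d$ and every positive sequence $\omega(\ell)\to\infty$, there is a universal translation-invariant kernel on $[0,1]^d$ with

$$\Delta(\ell)=O\big(\omega(\ell)\sqrt\ell\,\big).$$

The proof is in the Appendix. For $d\ge3$, Theorems 3 and 4 say that some universal kernel achieves $\Delta(\ell)=O(r(\ell))$ **if and only if** $r(\ell)/\sqrt\ell\to\infty$.

## 6 Examples

Suppose that clipping any function $w\cdot\phi+b$ to $[-1,1]$ gives a function of the same form with no larger $\|w\|$. Clipping preserves the margin constraints, so uniqueness of the SVM gives condition (c). This test applies to the first three examples.

*Graphs.* Let $K$ be the pseudo-inverse of the Laplacian of a connected weighted graph. Then $\|w\|^2$ is the Dirichlet energy, and the SVM is the harmonic classifier of Zhu et al. (2003). The span-rule gives its leave-one-out error exactly.

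*The interval.* For $K(x,x')=\min(x,x')$ on $[0,1]$ we have $\|w\|^2=\int f'^2$, and the span-rule counts the leave-one-out errors of the nearest neighbour rule. The Laplace kernel $e^{-|x-x'|}$ on an interval is also a resistance kernel. By Corollary 2, it already produces false alarms on a square.

*The Sierpiński carpet.* The energy of Brownian motion on the planar carpet (Barlow and Bass, 1999) defines a resistance kernel. No finite set disconnects the carpet, so both outcomes of Theorem 2 occur.

*The Gaussian kernel.* For a positive example $x_1$ and a negative example $x_2$,

$$f_T(x)=\frac{K(x_1,x)-K(x_2,x)}{1-K(x_1,x_2)}.$$

This is unbounded as $x_2\to x_1$. Hence $M(2)=\infty$, and (4) gives $\Delta(4)=\infty$.

## 7 Conclusion

Requiring the assumption of the span-rule on all training sets is a maximum principle for the kernel, and it singles out electrical networks. On a cube of dimension at least two no universal kernel makes the rule exact. From dimension three on, the best possible worst-case underestimate lies just above $\sqrt\ell$.

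These results concern the hard-margin SVM and the worst case. They are compatible with the accuracy observed on typical samples. We do not know the optimal growth of $\Delta$ on the square, nor whether Theorem 2 holds on an interval.

## Appendix: proofs

### Proof of Lemma 1

The minimal $w$ lies in the span of the differences of the features of $V$, so $w=\sum_xa_x\phi(x)$ with $\sum_xa_x=0$. If $w'$ belongs to the interpolant of $u'$, then $Q_V(u,u')=w\cdot w'=\sum_xa_xu'(x)$. This proves (i).

For the indicator of $x$, part (i) gives $w=c_x\phi(x)-\sum_{x'\neq x}c_{xx'}\phi(x')$. This vector has squared norm $c_x$ and is orthogonal to all differences of the other features. Dividing by $c_x$ gives (ii).

The dual form of $Q_V$ on zero-sum vectors is $a\mapsto\|\sum_xa_x\phi(x)\|^2$. Its value at $e_x-e_{x'}$ is $R(x,x')$. For the energy form of a connected network, the corresponding value is the effective resistance. These values determine the dual form by polarization. So a network has resistances $R$ exactly when its energy is $Q_V$, which proves (iii). ∎

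### Proof of Lemma 2

Reversing all labels if needed, assume $f_T(q)=M$. Remove repetitions from $T$ and include the example $(q,+1)$. This does not change $f_T$. Now add $(x_p,-1)$, where $x_p\to q$ and $x_p\ne q$. This example violates the margin of $f_T$, so $\alpha_p>0$ and $v_p=1+f_T(x_p)\to1+M$.

In the enlarged set, put $\beta_i=\alpha_i/\sum_j\alpha_j$. By (1),

$$\Big\|\sum_i\beta_iy_i\phi(x_i)\Big\|=\rho\le\tfrac12\|\phi(x_p)-\phi(q)\|\to0.$$

Any limit of $\beta$ thus gives an affine relation among the features of $T$, with $x_p$ replaced by $q$. By affine independence, this limit puts weight $1/2$ on each of $x_p$ and $q$. Hence $\beta_p\to1/2$.

The coefficients $\lambda_i=-y_iy_p\alpha_i/\alpha_p$ sum to 1 and satisfy the constraints of $\Lambda_p$ with equality. They give $\phi(x_p)-\sum_i\lambda_i\phi(x_i)=y_pw/\alpha_p$. Therefore

$$\alpha_pS_p^2\le\|w\|^2/\alpha_p=1/\beta_p\to2.\qquad∎$$

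### Proof of Lemma 3

Let $w'$ and $w$ be the weight vectors of $f_T$ and $g$. Applying (2) to each machine gives

$$\|w\|^2-\alpha_pv_p=w\cdot w'=\|w'\|^2+\sum_{i\in T}\alpha_i'\big(y_ig(x_i)-1\big).$$

It remains to show that $\|w\|^2-\|w'\|^2\le\alpha_p^2S_p^2$. This step is due to Vapnik and Chapelle.

Let $\lambda$ attain the span, extended by zero to the non-support vectors. The multipliers $\tilde\alpha_i=\alpha_i+y_iy_p\alpha_p\lambda_i$ are dual feasible for $T$. Their weight vector $\tilde w$ satisfies $\|w-\tilde w\|=\alpha_pS_p$. They are carried by support vectors of $g$, so $\sum_i\tilde\alpha_i=\tilde w\cdot w$. Weak duality gives

$$\|w'\|^2\ge2\sum_i\tilde\alpha_i-\|\tilde w\|^2=\|w\|^2-\alpha_p^2S_p^2.\qquad∎$$

### Proof of Theorem 2

A resistance kernel satisfies (f) by Theorem 1, and (f) implies (g) by the Luntz–Brailovsky lemma.

To see that (g) implies (f), we use an argument of Halmos (1946). Consider the distributions supported on the examples of a given training set. The expectation of the symmetric statistic $t_\ell-\mathcal L/\ell$ is a homogeneous polynomial in their probabilities. Its coefficients are positive multiples of the values of the statistic. Under (g) the polynomial vanishes, so all these values are zero.

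Next, suppose that $x_p$ is a false alarm, and repeat every other example. The new set has $\mathcal L=0$ and $t_\ell>0$. Thus (f) implies (h).

It remains to deduce (c) from (h). Call a training set *reduced* if its points are distinct and all its multipliers are positive. We will use that the multipliers and the SVM depend continuously on the points, as long as these stay distinct and both labels occur. Indeed, the dual problem maximizes a strictly concave quadratic over a fixed cone, and $b$ is determined by any example with a positive multiplier.

Fix a reduced set $T$ and put $f=f_T$. Let $r(x)$ be $\phi(x)$ minus its projection on the affine hull of the features of $T$, and let $\Gamma(x,x')=r(x)\cdot r(x')$. Suppose that we add examples $(z_j,s_j)$ at new points, and that all of $T$ stays on the margin of the new SVM $g$. Then

$$g=f+\sum_js_j\alpha_{z_j}\Gamma(z_j,\cdot). \tag{5}$$

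Indeed, the difference of the two sides vanishes on $T$, and its weight vector is a zero-sum combination of the features of $T$. Such a function is zero.

In Steps 1 and 2, $p\in X$ satisfies $f(p)=0$ and is a limit of points where $f<0$.

**Step 1.** *The SVM of $T+(p,-1)$ is $f-\Gamma(p,\cdot)/\Gamma(p,p)$.*

By (5), it suffices to show that all of $T$ stays on the margin. Suppose that some example does not. Add $(p',-1)$ instead, where $p'\to p$ and $f(p')<0$. Then $v_{p'}=1+f(p')<1$. By continuity, the lower bound of Lemma 3 tends to a number larger than 1. So $p'$ is eventually a false alarm, contrary to (h).

**Step 2.** *Let $q$ be a point outside $T$ with $f(q)=1$ which is a limit of points where $f<1$. Then $\Gamma(p,q)\le0$.*

Suppose that $\Gamma(p,q)>0$. Let $q'\to q$ with $f(q')<1$, and put $T'=T+(q',+1)$. The interpolant of the labels of $T'$ is

$$f+\frac{1-f(q')}{\Gamma(q',q')}\,\Gamma(q',\cdot).$$

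Its multiplier at $q'$ is positive and tends to zero, and its other multipliers tend to those of $T$. For $q'$ near $q$, this function is therefore $f_{T'}$, and $T'$ is reduced. Moreover $f_{T'}(p)$ is positive and tends to zero.

Let $g$ be the SVM of $T+(q,+1)+(p,+1)$. There are two cases.

Suppose first that some example of $T$ is off the margin of $g$. In $T'+(p,+1)$ we have $v_p=1-f_{T'}(p)<1$, while the lower bound of Lemma 3 tends to a number larger than 1. This gives a false alarm.

Otherwise (5) applies. The multiplier $\alpha_p$ in $g$ is positive, since $f_{T+(q,+1)}=f$ violates the constraint at $p$. Hence

$$g(q)=1+\alpha_p\Gamma(p,q)+\alpha_q\Gamma(q,q)>1.$$

So $q$ is not a support vector, and $g=f_{T+(p,+1)}$. Fix $q'$ with $g(q')>1$ and $f_{T'}(p)>0$. By continuity we can choose $p'$ near $p$ with

$$f(p')<0,\qquad f_{T'}(p')>0,\qquad f_{T+(p',+1)}(q')>1.$$

In $T'+(p',+1)$, the second inequality gives $v_{p'}<1$. By the third, $q'$ is not a support vector, so $\alpha_{p'}$ and $S_{p'}$ are the same as in $T+(p',+1)$. Lemma 3 then gives $\alpha_{p'}S_{p'}^2\ge1-f(p')>1$. This is again a false alarm, and Step 2 is proved.

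**Step 3.** Suppose that (c) fails. After merging repetitions, discarding zero multipliers and possibly reversing labels, we have a reduced set $T_0$ and a point $z$ with $f_{T_0}(z)>1$. Let $P$ and $N$ be the positive and negative points of $T_0$. Choose a path $\gamma$ in $X\setminus P$ from a point of $N$ to $z$.

We construct reduced sets $T_k$ with two properties, both of which hold for $T_0$:

- the positive points of $T_k$ lie in $P$, and its negative points lie in $N\cup\gamma$;
- there are times $s<t$ with $f_{T_k}(\gamma(s))<0$ and $f_{T_k}(\gamma(t))\ge1$.

Given $T_k$, let $p$ and $q$ be the first points of $\gamma$ after time $s$ at which $f_{T_k}$ equals $0$ and $1$ respectively. The point $q$ is not in $T_k$, since it is outside $P$ and has value $1$. Steps 1 and 2 show that the SVM of $T_k+(p,-1)$ equals $-1$ at $p$ and is at least $1$ at $q$. Discarding zero multipliers gives a reduced set $T_{k+1}$ with both properties.

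Let $w_k$ be the weight vector of $T_k$. Since $r(p)$ is orthogonal to $w_k$, Step 1 gives

$$\|w_{k+1}\|^2=\|w_k\|^2+\frac1{\Gamma(p,p)}\ge\|w_k\|^2+\frac1{\max R}.$$

So $\|w_k\|\to\infty$. But $P$ and $N\cup\gamma$ are disjoint compact sets. By universality, a single function $w^*\cdot\phi+b^*$ is at least $1$ on the first and at most $-1$ on the second. Then $\|w_k\|\le\|w^*\|$ for all $k$, a contradiction. ∎

### Proof of Lemma 4

Rescale the cube to $[-2,2]^d$. Below, $C$ denotes constants depending only on $K$ and $d$.

*Coordinates.* The component of a weight vector orthogonal to all feature differences contributes only a constant. By universality, we can therefore choose $G:X\to\mathbb R^d$ with $|G(x)-x|\le1$, each coordinate of which has the form $u\cdot\phi+b$ with $u$ a finite zero-sum combination of features. For every unit vector $\theta$, the function $\theta\cdot G$ then has a weight vector

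$$u_\theta=\sum_ja_j(\theta)\phi(z_j),\qquad \sum_ja_j(\theta)=0,\qquad \sum_j|a_j(\theta)|\le C. \tag{6}$$

If $|s|\le1$, the map $x\mapsto s+x-G(x)$ sends the ball of radius 2 into itself. By Brouwer's theorem, $s\in G(X)$. A continuous map between compact metric spaces has a Borel right inverse on its image (Federer and Morse, 1943). Let $\sigma$ be one for $G$. Put $F(s)=\phi(\sigma(s))$ for $|s|\le1$, and $F(s)=0$ otherwise. By Plancherel's theorem, applied coordinatewise in feature space, $h=\|\hat F\|^2$ is integrable.

*Two slices with close means.* Let $P_\theta(t)$ be the integral of $F$ over the hyperplane $\theta\cdot s=t$. Its Fourier transform in $t$ is $\tau\mapsto\hat F(\tau\theta)$. Plancherel's theorem and polar coordinates give

$$\int_{|\theta|=1}\int_{\mathbb R}\|P_\theta(t+\delta)-P_\theta(t)\|^2\,dt\,d\theta
=C\int_{\mathbb R^d}\frac{\sin^2(\delta|\xi|/2)}{|\xi|^{d-1}}\,h(\xi)\,d\xi\le C\varepsilon(\delta).$$

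Let $\bar P_\theta(t)$ be $P_\theta(t)$ divided by the volume of the corresponding slice of the unit ball. This volume is smooth and bounded below for $|t|\le1/2$. Hence, for $|t|\le1/4$,

$$\|\bar P_\theta(t+\delta)-\bar P_\theta(t)\|\le C\|P_\theta(t+\delta)-P_\theta(t)\|+C\delta.$$

By averaging, some $\theta$ and some $|t|\le1/4$ satisfy

$$\|\bar P_\theta(t+\delta)-\bar P_\theta(t)\|^2\le C\varepsilon(\delta). \tag{7}$$

*Discretization.* We use stratified sampling, as in Makovoz (1996). Partition the compact set $\phi(X)$ into $J$ Borel cells of diameter at most $r$. Given a probability measure with cell masses $\pi_j$, draw $\lceil n\pi_j/2\rceil$ independent points from its restriction to cell $j$, and share the weight $\pi_j$ equally among them. For $n\ge2J$ this uses at most $n$ points, and it estimates the mean with expected squared error at most $2r^2/n$.

Since $r$ is arbitrary, there are numbers $\eta_n>0$, depending only on $K$, with $n\eta_n^2\to0$ and the following property. Each $\bar P_\theta(t)$ lies within $\eta_n$ of a convex combination of the features of at most $n$ points of $\{\theta\cdot G=t\}$.

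*The training set.* Choose such points for the two levels in (7). Label those at level $t+\delta$ positive and those at level $t$ negative. The distance between the convex hulls of the two classes is $2\rho$, so

$$\rho^2\le C\big(\varepsilon(\delta)+\eta_n^2\big).$$

The multipliers of each class sum to $1/(2\rho^2)$. By (2) and (6),

$$\frac{\delta}{2\rho^2}=\sum_i\alpha_iy_i\,\theta\cdot G(x_i)=w\cdot u_\theta=\sum_ja_j(\theta)f_T(z_j)\le C\,M(2n).$$

The last two displays prove the lemma. ∎

### Proof of Theorem 4

We use the following theorem of Martínez et al. (1994). Let $U$ be a symmetric nonnegative matrix with positive diagonal, such that $U_{ij}\ge\min(U_{ik},U_{kj})$ for all indices and $U_{ii}>U_{ij}$ for $j\ne i$. Then $U$ is invertible, and $U^{-1}$ has nonpositive off-diagonal entries and positive row sums.

In this proof $|\cdot|$ is the maximum norm on $\mathbb R^d$, and $C$ denotes constants depending only on $d$.

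*The kernel.* Let $\kappa(t)=\prod_{i=1}^d(1-|t_i|)_+$. This function is $d$-Lipschitz, vanishes for $|t|\ge1$, and has an almost everywhere positive Fourier transform. Hence

$$K(x,x')=\sum_{k\ge1}a_k\,\kappa\big(2^k(x-x')\big)$$

is a continuous universal kernel for any positive nonincreasing sequence with $\sum_k a_k=1$. Note that $a_k\le1/k$.

The tails $\psi_k=\sum_{j\ge k}a_j$ can tend to zero as slowly as we wish: mix the uniform distributions on $\{1,\dots,N_j\}$ with weights $2^{-j}$ and rapidly increasing $N_j$. Choose them so that, for all large $k$ and $\ell$,

$$\psi_k\ge k^{-1/2},\qquad \psi_{\ell^6}\ge\omega(\ell)^{-2}.$$

Fix a large $\ell$ and put $k_0=\ell^6$. Consider a nonconstant SVM $f$ trained on at most $\ell$ examples. Let $A$ be the set of points with positive multipliers, and let $x\notin A$. Write the projection of $\phi(x)$ on the affine hull of $\phi(A)$ as $\sum_{z\in A}\lambda_z\phi(z)$. Then

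$$|f(x)|=\Big|\sum_z\lambda_zf(z)\Big|\le\|\lambda\|_1,$$

so by (4) it suffices to bound $\|\lambda\|_1$.

On $V=A\cup\{x\}$, let $\mu$ equal $\lambda$ on $A$ and $-1$ at $x$. By the definition of the projection, $K\mu$ is constant on $A$, and $\mu^\top K\mu\le\max R\le2$.

*Comparison with a hierarchy.* Write $z\sim_kz'$ if $z$ and $z'$ are joined in $V$ by a chain of steps shorter than $2^{-k}$. This implies $|z-z'|<\ell2^{-k}$. These equivalence relations are nested, so the quoted theorem applies to

$$U(z,z')=\sum_{k\ge k_0}a_k\,\mathbf 1[z\sim_kz']$$

and to its restriction $U_A$. For every pair of points of $V$,

$$\sum_{k\ge1}\Big|\kappa\big(2^k(z-z')\big)-\mathbf 1[z\sim_kz']\Big|\le C\log\ell. \tag{8}$$

Indeed, the terms with $2^k|z-z'|<1$ sum to at most $2d$, those with $2^k|z-z'|\ge\ell$ vanish, and at most $1+\log_2\ell$ terms remain. Since each summand of $K$ is positive semidefinite, (8) gives

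$$\mu^\top U\mu\le2+\frac{C\log\ell}{k_0}\,\|\mu\|_1^2. \tag{9}$$

Let $u$ be the restriction of $U\mu$ to $A$. Take distinct $z,z'\in A$ with $z\sim_{k_0}z'$, and let $m\ge k_0$ be the last index with $z\sim_mz'$. We claim that

$$|u(z)-u(z')|\le\frac{C\log\ell}{m}\,\|\mu\|_1. \tag{10}$$

As $K\mu$ is constant on $A$, we may replace $U\mu$ by $(U-K)\mu$ in this difference. The scales $k>m$ obey the claimed bound by (8). At the scales $k\le m$, the terms of $U$ cancel, and those of $K$ contribute at most

$$\|\mu\|_1\sum_{k\le m}\frac1k\min\big(1,d\ell2^{k-m}\big)\le\frac{C\log\ell}{m}\,\|\mu\|_1.$$

For the last inequality, split the sum at $m/2$ and use $m\ge\ell^6$. This proves (10).

*Bounding the coefficients.* We have

$$\lambda=U_A^{-1}U_{A,x}+U_A^{-1}u.$$

The first vector equals $-(U^{-1})_{A,x}/(U^{-1})_{xx}$. By the quoted theorem it is nonnegative and has sum at most 1. By the same theorem,

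$$(U_A^{-1}u)(z)=r_zu(z)+\sum_{z'\ne z}\tilde c_{zz'}\big(u(z)-u(z')\big),\qquad r_z,\ \tilde c_{zz'}\ge0,$$

where $r=U_A^{-1}\mathbf 1$.

Since $U_Ar=\mathbf 1$ and all entries are nonnegative, $r_z\le1/\psi_{k_0}$. Also $\sum_zr_zu(z)^2\le u^\top U_A^{-1}u\le\mu^\top U\mu$. The Cauchy–Schwarz inequality, (9) and $\psi_{k_0}\ge\ell^{-3}$ give

$$\sum_zr_z|u(z)|\le\sqrt{\frac{2\ell}{\psi_{k_0}}}+\frac{C\sqrt{\log\ell}}{\ell}\,\|\mu\|_1.$$

The matrix $U_A$ is block diagonal, so $\tilde c_{zz'}=0$ unless $z\sim_{k_0}z'$. For such a pair, with $m$ as above, the vector $g=U_A(e_z-e_{z'})$ satisfies

$$g^\top U_A^{-1}g=g(z)-g(z')=2\psi_{m+1}.$$

As $g^\top U_A^{-1}g\ge\tilde c_{zz'}(g(z)-g(z'))^2$, we get $\tilde c_{zz'}\le1/(2\psi_{m+1})\le\sqrt m$. By (10), each of the at most $\ell^2$ terms $\tilde c_{zz'}|u(z)-u(z')|$ is at most $C\ell^{-3}\log\ell\,\|\mu\|_1$. Altogether,

$$\|\lambda\|_1\le1+\sqrt{\frac{2\ell}{\psi_{k_0}}}+\frac{C\log\ell}{\ell}\big(1+\|\lambda\|_1\big).$$

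For large $\ell$ the last term can be absorbed into the left side. Since $\psi_{k_0}\ge\omega(\ell)^{-2}$, we obtain $M(\ell)=O(\omega(\ell)\sqrt\ell)$, and (4) completes the proof. ∎
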